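# Sparse Non-Negative Matrix Factorization in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse non-negative matrix factorization (S-NMF) with no assumption on the data. We give a randomized algorithm that competes with the best factorization having $n$ atoms and $k$-sparse codes. With $N$ atoms and $K$-sparse codes, it explains a fraction $1/(1+n/N+k/K)$ of the optimal energy, up to an additive error $\varepsilon\|X\|_F^2$. Its running time is the size of the data matrix times $(2n/\varepsilon)^{O(\min(k,\sqrt n)/\varepsilon^2)}$. Overcomplete S-NMF can therefore be approximated in polynomial time at every fixed sparsity, and ordinary NMF in time subexponential in the rank. The method also gives an approximation scheme for overcomplete maximum a-posteriori factorization under rectified Gaussian priors. We then show that the exponents $k$ and $\sqrt n$ are essentially optimal for these guarantees, assuming that random 3XOR systems take nearly exponential time to refute.

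## 1. Introduction

Non-negative matrix factorization (NMF) represents the columns of a data matrix $X\in\mathbb R_+^{d\times m}$ as additive combinations of $n$ non-negative atoms. When the dictionary is large, the representation is usually required to be sparse. Fedorov et al. [1] consider the problem

$$
\min_{W\in\mathbb R_+^{d\times n},\,H\in\mathbb R_+^{n\times m}}\|X-WH\|_F^2
\quad\text{subject to}\quad \|H_{(:,j)}\|_0\le k,\quad \|W_{(:,a)}\|_0\le k_w \tag{1}
$$

for all $j$ and $a$. They call (1) S-NMF-W, and the case $k_w=d$ S-NMF. Ordinary NMF is the case $k_w=d$, $k=n$. Their approach replaces the constraints by rectified scale mixture priors and seeks a maximum a-posteriori (MAP) estimate. For the simplest member of that family, a rectified Gaussian on each factor, the objective is

$$
L(W,H)=\|X-WH\|_F^2+\lambda\left(\|W\|_F^2+\|H\|_F^2\right). \tag{2}
$$

The multiplicative updates of [1, 2] come with monotonicity guarantees and, in some cases, convergence to stationary points. These guarantees do not compare the computed factorization with the best one.

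Known global guarantees require either special data or time exponential in $n$. NMF is NP-hard [3]. Exact NMF can be solved in time $(2^ndm)^{O(n^2)}$ [5], and time $(dm)^{o(n)}$ would contradict the Exponential Time Hypothesis [4]. If a factorization with relative error $\varepsilon$ exists, Arora et al. [4] find one with relative error $O(\varepsilon^{1/2}n^{1/4})$ in time $2^{\mathrm{poly}(n\log(1/\varepsilon))}\mathrm{poly}(d,m)$. Faster algorithms assume separability [4], orthogonal factors [6], random codes [7], or a known dictionary [8].

The closest result is that of Bhaskara and Tai [9]. They approximate dictionary learning on arbitrary data in polynomial time, given a bound on the codes, by allowing more atoms and less sparsity. Their atoms are built from residuals and have both signs, so they do not give a non-negative factorization.

This work gives a global guarantee for (1) on arbitrary data. Define the explained energy

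$$
\mathcal E(W,H)=\|X\|_F^2-\|X-WH\|_F^2,
$$

and let $\mathcal E^*(n,k)$ be its supremum under the constraints in (1). We compute a non-negative factorization with $N$ atoms, $K$-sparse codes and the same $k_w$, such that

$$
\mathbb E\,\mathcal E(W,H)\ \ge\ \frac{\mathcal E^*(n,k)}{1+n/N+k/K}-\varepsilon\|X\|_F^2 . \tag{3}
$$

For fixed $\varepsilon$, the time is $dm\cdot(2n)^{O(\min(k,\sqrt n))}$. The key observation is that the atoms of a non-negative factorization cannot typically be spread over many rows and many columns at once. On average, an atom can therefore be replaced by one computed from $O(\sqrt n)$ rows or from $O(\sqrt n)$ columns of the residual.

The other algorithmic tools are known: convex decomposition norms [10, 11], the inexact Frank–Wolfe method [12], Maurey's sampling argument [13] and its use for enumeration [14], and length-squared sampling [15]. A square-root exponent also appears, by a different method, for the best separable state problem [16]. Our lower bounds start from Feige's connection between random formulas, bicliques and bisection [17].

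### 1.1 Contributions of the Paper

- An algorithm achieving (3) is presented for NMF, S-NMF and S-NMF-W. To our knowledge, it is the first such guarantee on arbitrary data in time subexponential in $n$, or polynomial for every fixed $k$.
- An approximation scheme is given for the global minimum of (2), with an exponent nearly linear in $\|X\|_F/\lambda$.
- A reduction from bipartite independent sets to NMF is provided. Under a hypothesis on random 3XOR, it shows that none of the exponents $k$, $\sqrt n$ and $\|X\|_F/\lambda$ can be replaced by a smaller power.

### 1.2 Notation

From here on, $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The set $\mathcal W$ consists of the non-negative unit vectors in $\mathbb R^d$ with at most $k_w$ non-zero entries. The set $\mathcal G$ consists of all non-negative unit vectors in $\mathbb R^m$. An infinite budget means that the corresponding constraint is absent, and $1/\infty=0$. Running times count arithmetic operations.

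## 2. Framework Specification

After normalizing its atoms, every factorization satisfying the $k_w$ constraint is a finite sum of terms $\sigma_aw_ag_a^T$ with $\sigma_a\ge0$, $w_a\in\mathcal W$ and $g_a\in\mathcal G$. We call such a sum a *decomposition* and summarize it by

$$
z=(Y,b,A)=\sum_a\sigma_a\,(w_ag_a^T,\ g_a,\ 1).
$$

Here $Y=WH$, the entry $b_j$ is the $\ell_1$ norm of the $j$th code, and $A$ is the total weight. Note that $\|Y\|\le A$ and $\|b\|\le A$.

The framework minimizes the convex function

$$
f(z)=\|X-Y\|^2+\frac{\|b\|^2}{K}+\frac{A^2}{N}+2\lambda A \tag{4}
$$

over decompositions with any number of terms. For (1) we take $\lambda=0$. The second and third terms then bound the error of rounding to $K$-sparse codes and $N$ atoms. For (2) we take $N=K=\infty$.

## 3. Unified Inference Procedure

Although $f$ is convex, finding a descent direction requires optimizing a bilinear form over $\mathcal W\times\mathcal G$. We do this approximately, by searching two lists.

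Fix integers $t$ and $P$. Given a matrix $B\ne0$, draw $P$ columns independently with probabilities proportional to their squared norms, and normalize them. The list $\mathcal C(B)$ consists of all vectors

$$
\frac{i\|B\|}{\sqrt P}\,v,\qquad i\in\{0,1,\dots,\lfloor\sqrt P\rfloor\},
$$

where $v$ is an average of $t$ of the drawn vectors, with repetition allowed. We set $\mathcal C(0)=\{0\}$.

Let $\mathsf w(\rho)$ and $\mathsf g(\rho)$ be maximizers of $\langle\cdot,\rho\rangle$ over $\mathcal W$ and $\mathcal G$. They are obtained by keeping the largest permitted positive entries of $\rho$ and normalizing. If $\rho$ has no positive entry, the coordinate vector at its largest entry is a maximizer.

**Algorithm 1 (relaxed factorization).** The inputs are $X,N,K,\lambda,\varepsilon$ and parameters $\nu,\kappa\ge1$. Set $z=0$ and

$$
t=\lceil144\kappa/\varepsilon^2\rceil,\qquad P=\lceil(36\nu/\varepsilon)^2\rceil,\qquad T=\lceil60\nu^2/\varepsilon\rceil .
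$$

Repeat the following $T$ times, with fresh lists.

1. Put $R=X-Y$ and $V(w,g)=w^TRg-\langle b,g\rangle/K-A/N-\lambda$.
2. For each $\rho\in\mathcal C(R)$, form the pair $w=\mathsf w(\rho)$, $g=\mathsf g(R^Tw-b/K)$.
3. For each $\rho\in\mathcal C(R^T)$, form the pair $g=\mathsf g(\rho-b/K)$, $w=\mathsf w(Rg)$.
4. Take the pair with the largest $V$. Put $z'=\nu\|X\|(wg^T,g,1)$ if $V(w,g)>0$, and $z'=0$ otherwise.
5. Replace $z$ by the minimizer of $f$ on the segment $[z,z']$. This rescales the old terms and appends at most one new term.

**Algorithm 2 (rounding).** If $A=0$, return zero. Otherwise proceed as follows.

1. Draw $N$ terms of $z$ independently with probabilities $\sigma_a/A$, and give each weight $A/N$. This defines $W$ and a code matrix $\hat H$ with column sums $\hat b_j$.
2. If $K=\infty$, put $H=\hat H$. Otherwise, for each $j$ with $\hat b_j>0$, draw $K$ atoms independently with probabilities $\hat H_{(a,j)}/\hat b_j$. Each draw adds $\hat b_j/K$ to the corresponding entry of $H$.

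## 4. Examples of NMF and S-NMF Algorithms

The following cases are direct consequences of Theorem 1 below. All errors are in expectation.

### 4.1 NMF

Take $k=n$ and $K=\infty$. With exactly $n$ atoms, the algorithm explains half of the optimal energy, less $\varepsilon\|X\|^2$. With $\lceil n/\varepsilon\rceil$ atoms, its squared error exceeds the optimum by at most $2\varepsilon\|X\|^2$. For fixed $\varepsilon$, the time is $dm\cdot2^{O(\sqrt n\log 2n)}$.

### 4.2 S-NMF and S-NMF-W

With $N=n$ and $K=k$, the output is feasible for (1) and explains a third of the optimal energy, less $\varepsilon\|X\|^2$. With $N=\lceil n/\varepsilon\rceil$ and $K=\lceil k/\varepsilon\rceil$, its squared error exceeds the optimum by at most $3\varepsilon\|X\|^2$. For fixed $k$ and $\varepsilon$, the time is polynomial however overcomplete the dictionary is. The constraint $k_w$ is never relaxed.

## 5. Analysis

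### 5.1 Guarantees for the Procedure

The following lemma is the source of the exponent $\min(k,\sqrt n)$.

**Lemma 1.** *A decomposition with $n$ terms and $k$-sparse codes satisfies*

$$
A^2\le n\|Y\|^2,\qquad \|b\|^2\le k\|Y\|^2. \tag{5}
$$

*Moreover, for every decomposition and all non-negative vectors $p,p'$ of norm at most $F$,*

$$
\sum_a\sigma_a\min\{\langle w_a,p\rangle,\langle g_a,p'\rangle\}\ \le\ F\min\left\{\|b\|,\ \sqrt{A\|Y\|}\right\}. \tag{6}
$$

*Proof.* All cross terms in $\|Y\|^2$ are non-negative, so $\|H\|^2=\sum_a\sigma_a^2\le\|Y\|^2$. Cauchy–Schwarz gives (5).

The left side of (6) is at most $\langle b,p'\rangle\le F\|b\|$. Bounding each minimum by a geometric mean shows that it is also at most

$$
\sum_a\sigma_a\sqrt{\langle w_a,p\rangle\langle g_a,p'\rangle}\le\sqrt{A\cdot p^TYp'}\le F\sqrt{A\|Y\|}.\qquad\square
$$

**Proposition 1.** *Let $z^*=(Y^*,b^*,A^*)$ be any decomposition with*

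$$
A^*\le\nu\|X\|,\qquad\min\{\|b^*\|^2,\ A^*\|Y^*\|\}\le\kappa\|X\|^2 .
$$

*Then the output of Algorithm 1 satisfies $\mathbb E f(z)\le f(z^*)+\varepsilon\|X\|^2$.*

*Proof.* See Appendix A. $\square$

**Theorem 1.** *Let $X\ge0$ and $0<\varepsilon\le1$. Let $n,k,N$ be positive integers, and let $K$ be a positive integer or $\infty$. Run Algorithm 1 with $\lambda=0$, $\nu=\sqrt n$ and $\kappa=\min(k,\sqrt n)$, followed by Algorithm 2. The output has at most $N$ atoms, all in $\mathcal W$, has $K$-sparse non-negative codes, and satisfies (3). Apart from the draws in Algorithm 2, the time is*

$$
dm\cdot(2n/\varepsilon)^{O(\min(k,\sqrt n)/\varepsilon^2)} .
$$

**Theorem 2.** *Let $\lambda>0$, $0<\varepsilon\le1$ and $\nu=\max(1,\|X\|/\lambda)$. Let $L^*$ be the infimum of (2) over non-negative factorizations with any number of atoms. In time $dm\cdot(2\nu/\varepsilon)^{O(\nu/\varepsilon^2)}$, Algorithm 1 yields a non-negative factorization with $O(\nu^2/\varepsilon)$ atoms such that*

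$$
\mathbb E\,L(W,H)\le L^*+\varepsilon\|X\|^2. \tag{7}
$$

*Proof of Theorems 1 and 2.* See Appendix B. $\square$

By Markov's inequality, the best of $O(1/\varepsilon)$ runs meets either bound with probability $0.99$, with $2\varepsilon$ in place of $\varepsilon$.

### 5.2 Optimality of the Running Time

Throughout this section $k_w=d$. For a bipartite graph $G$ with sides $U$ and $U'$, define

$$
\iota(G)=\max\left\{\frac{|S||S'|}{|U||U'|}:\ S\subseteq U,\ S'\subseteq U',\ \text{no edge joins } S \text{ to } S'\right\}.
$$

We call $G$ an *$(s,\ell)$-bag graph* if each $u\in U$ carries a set $B_u$ of $s$ symbols, each $v\in U'$ carries a set $B_v$ of $\ell$ symbols, and $u\sim v$ exactly when $B_u\subseteq B_v$. Different vertices may carry the same bag. The next result is a worst-case reduction and needs no hypothesis.

**Theorem 3.** *Fix $s\le\ell$. Let $G$ be an $(s,\ell)$-bag graph with $\Theta(M)$ vertices on each side, in which every symbol belongs to $O(1)$ bags. Write $\iota=\iota(G)$. A randomized polynomial-time procedure constructs a positive multiple $X$ of a non-negative integer matrix, and integers*

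$$
k=M^{1+o(1)},\qquad n=M^{1+\ell/s+o(1)},
$$

*such that the following hold with probability $1-o(1)$.*

1. *We have $\|X\|^2=(1+o(1))n$ and $\mathcal E^*(n,k)\ge\iota n-o(n)$.*
2. *Every non-negative factorization with $N=O(n)$ atoms has $\mathcal E(W,H)\le\iota N+o(n)$.*
3. *For fixed $\lambda>0$, we have $\|X\|^2-L^*\ge n(\sqrt\iota-\lambda)_+^2-o(n)$. If $\sqrt\iota\le\lambda-\Omega(1)$, then $\|X\|^2-L^*=o(n)$.*

*Proof.* See Appendix C. $\square$

A random 3XOR system has $\Delta M$ independent equations in $M$ Boolean variables. Each equation prescribes a uniformly random parity on three uniformly random distinct variables.

**Hypothesis 1.** *For all constants $\Delta,\eta,\delta>0$, no randomized algorithm running in time $2^{M^{1-\delta}}$ does both of the following with probability at least $2/3$: it accepts any given system of $\Delta M$ equations of which a fraction $1-\eta$ can be satisfied, and it rejects a random system.*

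This is an exponential-time, XOR form of Feige's hypothesis [17]. It is supported by linear lower bounds on the degree of sum-of-squares refutations [18, 19].

**Theorem 4.** *Assume Hypothesis 1, and fix $\delta>0$ and an integer $C\ge1$. There is $\varepsilon>0$ such that no randomized algorithm does any of the following on all non-negative integer matrices.*

- *(a) Achieve (3) for ordinary NMF, for all $N\le n$, in time $2^{n^{1/2-\delta}}\mathrm{poly}(d,m)$.*
- *(b) Achieve (7) in time $2^{\nu^{1-\delta}}\mathrm{poly}(d,m)$.*
- *(c) Return $Cn$ non-negative atoms, with non-negative codes of any sparsity, such that $\mathbb E\,\mathcal E(W,H)\ge\mathcal E^*(n,k)/C-\varepsilon\|X\|^2$, in time $2^{k^{1-\delta}}\mathrm{poly}(d,m)$.*

*In (c), the hard instances have $d,m,n\le k^{O(1)}$.*

*Proof.* See Appendix D. $\square$

Part (c) shows that the exponent $k$ is needed for every constant approximation ratio and every constant enlargement of the dictionary. Part (a) is narrower, because its hard instances take $N$ to be a small constant multiple of $n$. For $N\ge n$, the lower bound we obtain in terms of $n$ is only $2^{n^c}$ for some $c>0$, from (c).

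## 6. Conclusion

We showed that NMF, S-NMF and S-NMF-W admit global approximation guarantees on arbitrary data, in time governed by $\min(k,\sqrt n)$ rather than $n$. Under Hypothesis 1, both exponents are essentially optimal for the guarantee (3). The algorithms enumerate long lists and are not intended to compete with multiplicative updates in practice. It remains open whether the ratio in (3) is optimal, whether the exponent $\sqrt n$ is needed when $N\ge n$, and whether Hypothesis 1 can be replaced by a worst-case assumption.

## Appendix A. Proof of Proposition 1

**The lists.** Let $B$ have column norms $\beta_j$, and let $y\ge0$ be a unit vector. We claim that

$$
\mathbb E\,\mathrm{dist}(By,\mathcal C(B))\le\frac{\langle y,\beta\rangle}{\sqrt t}+\frac{3\|B\|}{\sqrt P}. \tag{8}
$$

Assume $B\neq0$. Let $j_1,\dots,j_P$ be the drawn indices and $v_1,\dots,v_P$ the normalized columns. Put

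$$
\omega_i=\frac{y_{j_i}\|B\|^2}{P\beta_{j_i}},\qquad \tilde\rho=\sum_i\omega_iv_i,\qquad \tilde\omega=\sum_i\omega_i .
$$

Then $\mathbb E\tilde\rho=By$ and $\mathbb E\tilde\omega=\langle y,\beta\rangle\le\|B\|$. Both $\tilde\rho$ and $\tilde\omega$ have total variance at most $P\,\mathbb E\omega_1^2\le\|B\|^2/P$.

If $\tilde\omega>0$, draw $t$ of the $v_i$ independently with probabilities $\omega_i/\tilde\omega$. Their average has mean $\tilde\rho/\tilde\omega$ and total variance at most $1/t$. Hence some average $v$ satisfies $\|\tilde\rho-\tilde\omega v\|\le\tilde\omega/\sqrt t$. This also holds trivially if $\tilde\omega=0$.

Replace $\tilde\omega$ by a grid value within $\|B\|/\sqrt P$ of $\langle y,\beta\rangle$. Since $\|v\|\le1$, the triangle inequality gives (8).

**One iteration.** Condition on the current $z$. The line search ensures $f(z)\le f(0)$, so $\|R\|\le\|X\|$. Write the terms of $z^*$ as $\sigma_aw_ag_a^T$, and define

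$$
e_a=\min\{\mathrm{dist}(Rg_a,\mathcal C(R)),\ \mathrm{dist}(R^Tw_a,\mathcal C(R^T))\}.
$$

Suppose that $\|\rho-Rg_a\|\le e$. The pair formed from $\rho$ in step 2 satisfies

$$
V(w,g)\ge V(w,g_a)\ge V(w_a,g_a)-2e,
$$

because $g$ is optimal for $w$ and $\langle w,\rho\rangle\ge\langle w_a,\rho\rangle$. Similarly, if $\|\rho-R^Tw_a\|\le e$, the pair formed in step 3 satisfies

$$
V(w,g)\ge V(w_a,g)\ge V(w_a,g_a)-2e.
$$

The best value $\bar V$ is therefore at least $V(w_a,g_a)-2e_a$ for every $a$.

Apply (8) to $R$ and $R^T$, and then apply (6) with the row and column norms of $R$. This gives

$$
\mathbb E\sum_a\sigma_ae_a\le\|X\|^2\left(\sqrt{\kappa/t}+3\nu/\sqrt P\right)\le\varepsilon\|X\|^2/6 .
$$

We have $\langle\nabla f(z),(wg^T,g,1)\rangle=-2V(w,g)$ and $A^*\le\nu\|X\|$. Therefore

$$
\langle\nabla f(z),z'\rangle=-2\nu\|X\|\max(\bar V,0)\le-2A^*\bar V\le\langle\nabla f(z),z^*\rangle+4\sum_a\sigma_ae_a .
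$$

By convexity,

$$
\mathbb E\langle\nabla f(z),z'-z\rangle\le f(z^*)-f(z)+\tfrac23\varepsilon\|X\|^2. \tag{9}
$$

**Convergence.** Both $z$ and $z'$ are non-negative and have total weight at most $\nu\|X\|$. The quadratic part of $f$ at $z'-z$ is thus at most $5\nu^2\|X\|^2$.

Let $z_i$ be the $i$th iterate and put $D_i=\mathbb Ef(z_i)-f(z^*)-\frac23\varepsilon\|X\|^2$. Comparing the line search with the step $\gamma=2/(i+2)$ and using (9),

$$
D_{i+1}\le(1-\gamma)D_i+5\gamma^2\nu^2\|X\|^2 .
$$

Induction gives $D_i\le20\nu^2\|X\|^2/(i+2)$ for $i\ge1$. Hence $D_T\le\varepsilon\|X\|^2/3$. $\square$

## Appendix B. Proof of Theorems 1 and 2

**Theorem 1.** Take any factorization feasible for (1), with summary $z_0$. Rescaling it optimally does not decrease its explained energy $E_0$, and gives $\langle X,Y_0\rangle=\|Y_0\|^2=E_0\le\|X\|^2$.

Put $\alpha=(1+n/N+k/K)^{-1}$ and $z^*=\alpha z_0$. By (5), $z^*$ satisfies the assumptions of Proposition 1, and

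$$
f(z^*)\le\|X\|^2-2\alpha E_0+\alpha^2(1+k/K+n/N)E_0=\|X\|^2-\alpha E_0 .
$$

It remains to show that rounding $z$ gives expected squared error at most $f(z)$. Put $\hat Y=W\hat H$. The first stage is an unbiased average of $N$ independent draws, so

$$
\mathbb E\|X-\hat Y\|^2=\|X-Y\|^2+\frac{A^2-\|Y\|^2}{N}
$$

and

$$
\mathbb E\left(\|\hat b\|^2-\|\hat Y\|^2\right)=\left(1-\frac1N\right)\left(\|b\|^2-\|Y\|^2\right).
$$

The second stage is also unbiased, and adds the conditional variance $(\|\hat b\|^2-\|\hat Y\|^2)/K$. The total is at most $f(z)$. Taking the supremum over $z_0$ proves (3).

Each iteration examines $O(P^{t+1/2})$ pairs, at cost $O(tdm)$ each. This gives the stated time.

**Theorem 2.** Run Algorithm 1 with $N=K=\infty$, $k_w=d$ and $\kappa=\nu$. Consider any factorization with $L(W,H)\le L(0,0)=\|X\|^2$, and let $z^*$ be its summary. The arithmetic–geometric mean inequality gives $f(z^*)\le L(W,H)\le\|X\|^2$. Thus $A^*\le\nu\|X\|/2$ and $\|Y^*\|\le2\|X\|$, so Proposition 1 applies.

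Split each output term into the factors $\sqrt{\sigma_a}\,w_a$ and $\sqrt{\sigma_a}\,g_a$. The resulting factorization has at most $T$ atoms and satisfies $L(W,H)=f(z)$. $\square$

## Appendix C. Proof of Theorem 3

**Construction.** Put

$$
q=\lceil(M\log^9M)^{1/s}\rceil,\qquad n=q^{s+\ell},\qquad k=2q^s .
$$

Let $\theta$ be a power of $1/2$ with $\theta=\Theta(1/\log M)$. For each $a\in[n]$, independently choose a uniformly random map from the symbols to $[q]$. Denote its restriction to a bag $B$ by $a|_B$.

Let $\Omega$ be a uniform sample space of polynomial size carrying 4-wise independent bits $(\omega_a)_{a\in[n]}$ of mean $\theta$. Random cubic polynomials over a binary field provide such a space.

Rows are indexed by triples $(u,x,\omega)$ with $u\in U$, $x\in[q]^{B_u}$ and $\omega\in\Omega$. Columns are indexed in the same way by triples $(v,y,\omega)$ with $v\in U'$. Inner products sum over the first two indices and average over $\Omega$, which amounts to a global rescaling. The rows sharing $(u,x)$ form a *cloud*, whose indicator $e_{u,x}$ is a unit vector. Define

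$$
\chi_a=\frac{\omega_a-\theta}{\sqrt{\theta(1-\theta)}},\qquad
\varphi_{a,u}=\chi_a\,e_{u,a|_{B_u}},\qquad
\psi_{a,u}=\sqrt\theta\,e_{u,a|_{B_u}}+\sqrt{1-\theta}\,\varphi_{a,u}.
$$

The vectors $e_{u,x}$ and $\varphi_{a,u}$ together are orthonormal. Each $\psi_{a,u}=\theta^{-1/2}\omega_ae_{u,a|_{B_u}}$ is a non-negative unit vector. Define the same objects for columns, and put

$$
X=\frac1{\sqrt{|U||U'|}}\sum_{u\not\sim v}\sum_a\psi_{a,u}\psi_{a,v}^T,\qquad
\Phi=\frac1{\sqrt{|U||U'|}}\sum_{u,v}\sum_a\varphi_{a,u}\varphi_{a,v}^T .
$$

The matrix $X$ has polynomial size and is a multiple of a non-negative integer matrix. Different pairs $(u,v)$ occupy disjoint blocks. Each block of $\Phi$ has squared norm $n/(|U||U'|)$.

**Comparison of $X$ and $\Phi$.** Let $c_{uv}$ count the ordered pairs $(a,a')$ whose maps agree on $B_u\cup B_v$. Expanding into four mutually orthogonal sums gives

$$
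\Big\|\sum_a\big(\psi_{a,u}\psi_{a,v}^T-\varphi_{a,u}\varphi_{a,v}^T\big)\Big\|^2=\theta^2c_{uv}+2\theta(1-\theta)n+\theta^2n .
$$

Moreover, $\mathbb Ec_{uv}\le n(1+q^{|B_u\cap B_v|})$.

Only an $O(1/M)$ fraction of the pairs $(u,v)$ have intersecting bags. Non-adjacent pairs share at most $s-1$ symbols, and $q^{s-1}=o(M)$. Consequently $\mathbb E\|X-\Phi\|^2=O(\theta n+n/M)$, where the second term accounts for the adjacent pairs. With probability $1-o(1)$, we therefore have

$$
\|X-\Phi\|=o(\sqrt n). \tag{10}
$$

A given column cloud $(v,y)$ has $a|_{B_v}=y$ for $q^s$ indices $a$ on average. By Chernoff's bound and a union bound, every column cloud has at most $k$ such indices with probability $1-o(1)$. Fix an outcome with both properties. Then $\|X\|^2=(1+o(1))n$.

**Lower bounds.** Let $(S,S')$ attain $\iota$. The restriction of $X$ to the blocks in $S\times S'$ is

$$
Y_0=\frac1{\sqrt{|U||U'|}}\sum_a\Big(\sum_{u\in S}\psi_{a,u}\Big)\Big(\sum_{v\in S'}\psi_{a,v}\Big)^T .
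$$

This is a non-negative factorization with $n$ atoms, $k$-sparse codes and total weight $n\sqrt\iota$. By (10), $\langle X,Y_0\rangle=\|Y_0\|^2=\iota n+o(n)$, which proves statement 1.

If $\sqrt\iota>\lambda$, multiply $Y_0$ by $1-\lambda/\sqrt\iota$ and balance the two factors of each term. This proves the first part of statement 3.

**Upper bounds.** Define

$$
\Pi=\sum_{u\sim v}\ \sum_{y\in[q]^{B_v}}e_{u,y|_{B_u}}e_{v,y}^T .
$$

Its terms are orthonormal, so $\|\Pi\|^2=O(Mq^\ell)=O(n/\log^9M)$. We claim that all non-negative unit vectors $w,g$ satisfy

$$
w^T\Phi g\le\sqrt\iota+3\theta+4\theta^{-4}\,w^T\Pi g . \tag{11}
$$

Put $\xi_{a,u}=|\langle w,\varphi_{a,u}\rangle|$ and $\xi'_{a,v}=|\langle g,\varphi_{a,v}\rangle|$. Both arrays have norm at most one, and

$$
w^T\Phi g\le\mathcal B(\xi,\xi'):=\frac1{\sqrt{|U||U'|}}\sum_a\Big(\sum_u\xi_{a,u}\Big)\Big(\sum_v\xi'_{a,v}\Big).
$$

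The bilinear form $\mathcal B$ has operator norm one. We prove (11) by deleting coefficients in two stages.

First consider a row cloud $(u,x)$. Let $\mu$ and $\beta$ be the mean and the $L^2$ norm of $w$ on it. Let $\alpha^2$ be the sum of $\xi_{a,u}^2$ over the indices with $a|_{B_u}=x$.

By 4-wise independence, every linear combination of the $\chi_a$ with unit variance has fourth moment at most $3+1/\theta\le4/\theta$. Since $w\ge0$, Hölder's inequality gives

$$
\alpha\le(4/\theta)^{1/4}\|w\|_{L^{4/3}}\le(4/\theta)^{1/4}\sqrt{\mu\beta}.
$$

Delete all coefficients in the clouds with $\alpha\le\theta\beta$, and do the same for columns. This changes each array by at most $\theta$ in norm, and changes $\mathcal B$ by at most $2\theta$. Every remaining cloud satisfies $\alpha\le2\theta^{-3/2}\mu$.

For the remaining coefficients, put

$$
Q=\sum_{u\sim v}\sum_a\xi_{a,u}\xi'_{a,v}.
$$

For each edge $u\sim v$, group the indices $a$ by $y=a|_{B_v}$. Because $B_u\subseteq B_v$, each group belongs to one row cloud and one column cloud. Cauchy–Schwarz within each group gives

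$$
Q\le4\theta^{-3}\,w^T\Pi g .
$$

Second, for every $a$ and every edge $u\sim v$, mark the smaller of $\xi_{a,u}$ and $\xi'_{a,v}$, breaking ties arbitrarily. Delete all marked coefficients. The square of a marked coefficient is at most the corresponding term of $Q$. Thus $\mathcal B$ changes by at most $2\sqrt Q\le\theta+Q/\theta$.

For each $a$, no edge now joins the two supports. By Cauchy–Schwarz, the remaining value of $\mathcal B$ is at most $\sqrt\iota\sum_a\|\xi_{a,\cdot}\|\|\xi'_{a,\cdot}\|\le\sqrt\iota$. This proves (11).

Finally, put $Z=X-\Phi+4\theta^{-4}\Pi$. By (10) and the bound on $\|\Pi\|$, we have $\|Z\|=o(\sqrt n)$. Summing (11) over the terms of any decomposition gives

$$
\langle X,Y\rangle\le\|Z\|\|Y\|+(\sqrt\iota+3\theta)A . \tag{12}
$$

If there are $N=O(n)$ terms, then $A\le\sqrt N\|Y\|$ by (5). Hence

$$
2\langle X,Y\rangle-\|Y\|^2\le\left(\|Z\|+(\sqrt\iota+3\theta)\sqrt N\right)^2=\iota N+o(n),
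$$

which is statement 2. If $\lambda\ge\sqrt\iota+3\theta$, then (12) gives $2\langle X,Y\rangle-\|Y\|^2-2\lambda A\le\|Z\|^2$. This completes statement 3. $\square$

## Appendix D. Proof of Theorem 4

A *pattern* of a 3XOR equation is one of the four triples of literals describing a satisfying assignment of its variables. A random pattern of a random equation is a uniformly random triple of literals on distinct variables.

There are $4^M$ sets $\Lambda$ of literals. Consider an average, over equations or disjoint groups of equations, of a $[0,1]$-valued function of $\Lambda$ and the equation or group. By Hoeffding's inequality, for a sufficiently large constant $\Delta$, such an average is within any prescribed constant of its mean for all $\Lambda$ simultaneously, with probability $1-o(1)$.

We construct two graphs. Each has constants $\iota_0<\iota_1$ such that $\iota\ge\iota_1$ for nearly satisfiable systems, and $\iota\le\iota_0$ with high probability for random systems.

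**A graph with a large gap.** This construction follows the idea of [17]. Divide the equations into groups of $j$. Each side has one vertex for every choice of a group and one pattern for each of its equations. Two vertices are adjacent if they contain opposite literals.

Suppose that an assignment satisfies a fraction $1-1/(2j)$ of the equations. It then satisfies at least half of the groups. Selecting on both sides the vertices whose literals are all true gives $\iota\ge16^{-j}/4$.

For a random system, take sets $S,S'$ with no edge between them. Let the literals occurring in $S$ have density $p$. The literals occurring in $S'$ then have density at most $1-p$. For any fixed $\zeta\in(0,1)$ and large $\Delta$, concentration gives

$$
\iota\le\max_p\,(p^{3j}+\zeta)\left((1-p)^{3j}+\zeta\right)\le64^{-j}+3\zeta .
$$

Taking $\zeta$ small yields $\iota_1/\iota_0\ge4^j/8$, which is arbitrarily large.

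**A graph with nearly equal bags.** Fix $s\ge66$ and put $r=2s$. Give each literal $s$ symbols of its own, and each pattern of each equation $s+1$ symbols of its own.

For each occurrence of a literal in a pattern, form a string of length $3s+1$. It consists of the literal's symbols, then $s$ new private symbols, then the pattern's symbols. Order the pattern's symbols so that its three strings have different last symbols.

Let $u_i$, for $0\le i\le r$, be the window of length $s$ starting at position $i+1$. Let $v_i$, for $1\le i\le r+1$, be the window of length $s+1$ starting at position $i$. Under containment, these bags form a *chain*

$$
u_0\sim v_1\sim u_1\sim\dots\sim v_r\sim u_r\sim v_{r+1}.
$$

Chains with the same literal have the same bag $u_0$. Chains with the same pattern have the same bag $v_{r+1}$. There are no other containments between chains: each of $u_1,\dots,u_{r-1}$ contains a private symbol, and the three bags $u_r$ of a pattern are distinct.

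Each chain contributes two copies of $u_0$, one copy of $v_{r+1}$, and five copies of each inner vertex. This is an $(s,s+1)$-bag graph. For sets $S,S'$ with no edge between them, let $a,a'$ be their sizes divided by the number of chains. Then $\iota$ is the maximum of $aa'$ divided by $(5r+2)(5r+1)$.

Suppose that an assignment satisfies $96\%$ of the equations. Exactly half of the chains start at a false literal, since each literal on an equation's variables occurs in two of its patterns. On those chains select $u_0,\dots,u_r$. On the others select $v_1,\dots,v_r$. Also select the copies of $v_{r+1}$ for all true patterns. No edge joins the selected sets, and

$$
aa'\ge(2.5r+1)(2.5r+0.24)=6.25r^2+3.1r+0.24 . \tag{13}
$$

Now take a random system and a maximal pair $S,S'$. Vertices on the same side with equal bags have equal neighborhoods, so they are selected together. Call a chain *broken* if fewer than $r$ of its $2r$ distinct inner bags are selected. An unbroken chain has exactly one selected bag in each pair $\{v_i,u_i\}$. If its $u_0$ is selected, then so are all its $u_i$, and its $v_{r+1}$ is not.

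Let $p$, $\tau$ and $x$ be the fractions of chains with $u_0$ selected, with $v_{r+1}$ selected, and that are broken, respectively. By concentration, the fraction of patterns containing no selected literal is at most $(1-p)^3+0.008$. Every other selected pattern has a broken chain, and each pattern has three chains. Thus

$$
\tau\le(1-p)^3+0.008+3x .
$$

Put $y=\max(p-x,0)$. Counting selected vertices gives $a\ge5ry$ and

$$
a+a'\le5r-5x+2p+\tau\le5r+2y+(1-y)^3+0.008 .
$$

If $y\le0.55$, convexity in $y$ bounds the last expression by $5r+1.2$. If $y>0.55$, then $a\ge2.75r$ and $a+a'\le5r+3$, so $aa'\le2.75r(2.25r+3)\le6.25r^2$, using $r\ge132$. In both cases,

$$
aa'\le(2.5r+0.6)^2=6.25r^2+3r+0.36 .
$$

This is strictly smaller than the bound in (13), which gives the required gap.

**Bounding the degrees.** Call an equation crowded if one of its variables occurs in more than $D$ equations. In a random system, the expected crowded fraction is $O(\Delta/D)$. Fix a small constant $\zeta'>0$ and choose $D$ so that this fraction exceeds $\zeta'$ with probability at most $0.01$. The test for Hypothesis 1 accepts immediately in that event.

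Otherwise, delete all groups or chains arising from crowded equations. This removes an $O(\zeta')$ fraction of each side and changes $\iota$ by $O(\zeta')$. For small $\zeta'$ both gaps survive, and we adjust $\iota_0,\iota_1$ accordingly.

In the second graph, every symbol now lies in $O(1)$ bags. The first graph now has bounded degree. It becomes a $(1,\ell)$-bag graph by setting $B_u=\{u\}$ and letting $B_v$ be the neighborhood of $v$, padded with private symbols to a constant size $\ell$. Theorem 3 therefore applies to both graphs.

**Completing the proof.** In each case we run the supposed algorithm $O(1/\varepsilon)$ times on the matrix from Theorem 3, keep the best output, and compare its objective value with a threshold.

For (a), use the second graph with $s\ge\max(66,1/\delta)$. Then $n=M^{2+1/s+o(1)}$, so $n^{1/2-\delta}\le M^{1-\Omega(1)}$. Choose $c\in(0,1)$ with $\iota_1/(1+c)>\iota_0$, and put $N=\lfloor cn\rfloor$. For a nearly satisfiable system, with probability $0.99$ the output explains at least

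$$
\left(\frac{c\,\iota_1}{1+c}-2\varepsilon-o(1)\right)n .
$$

For a random system, with high probability no output explains more than $(c\iota_0+o(1))n$. For small $\varepsilon$ these values are separated, contradicting Hypothesis 1.

For (b), use the same graph and fix $\lambda$ strictly between $\sqrt{\iota_0}$ and $\sqrt{\iota_1}$. Then $\nu=\Theta(\sqrt n)$, so $\nu^{1-\delta}\le M^{1-\Omega(1)}$. By statement 3 of Theorem 3, $\|X\|^2-L^*$ is $\Omega(n)$ in the nearly satisfiable case and $o(n)$ in the random case. For small $\varepsilon$, (7) distinguishes them.

For (c), use the first graph with $\iota_1>C^2\iota_0$. Here $k=M^{1+o(1)}$ and $d,m,n\le M^{O(1)}$. The output explains at least $(\iota_1/C-2\varepsilon-o(1))n$ in the nearly satisfiable case, and at most $(C\iota_0+o(1))n$ in the random case. A small $\varepsilon$ again contradicts Hypothesis 1. $\square$
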